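\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\TR}{\mathrm{TR}}
\newcommand{\C}{\mathcal{C}}

\title{Two Experts Suffice:\\ Tracking the Best Expert beyond Prediction Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which data-dependent bounds on tracking regret are attainable in prediction with expert advice, and show that the static problem with two experts decides the answer. An explicit reduction takes a two-expert static guarantee, for an arbitrary measure of difficulty, and returns a tracking guarantee for $K$ experts. The resulting bound involves only the difficulty of the comparator and requires no knowledge of its total, of the number of switches, or of the horizon. In particular, on every class of loss sequences closed under taking substrings, two-expert regret $b\ge1$ implies $K$-expert regret $O(b\log K)$. We then show that prediction error, which governs optimistic algorithms, is not the limit of data-dependence. Every unit-norm linear filter of the comparator's losses gives a regret bound, and under a bound on their autocovariance matrix the minimax regret is governed by its \emph{smallest eigenvalue}. Finally, we show that the filter can be learned when all experts share it, and that it cannot be learned separately for each expert.
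\end{abstract}

\section{Introduction}
Prediction with expert advice is a game with $K\ge2$ experts and $T\ge2$ rounds \citep{FS97}. In round $t$ the learner picks a distribution $w_t$ over $[K]$, the adversary reveals $\ell_t\in[0,1]^K$, and the learner pays $\langle w_t,\ell_t\rangle$. A \emph{comparator} is a partition of $[T]$ into intervals $I_1,\dots,I_S$ together with experts $i_1,\dots,i_S$. The \emph{tracking} regret against it is
\[
\TR=\sum_{s=1}^S\sum_{t\in I_s}\big(\langle w_t,\ell_t\rangle-\ell_t[i_s]\big),
\]
and the case $S=1$ is \emph{static} regret. We write $\Lambda=\log(KT)$. The notation $O(\cdot)$ hides universal constants only.

\citet{LZ19} carried two data-dependent static bounds, the second-order bound and the path-length bound, over to tracking. Each conversion reopened the analysis of a particular algorithm. As they explain, the generic two-layer conversion fails because its top layer does not inherit the data-dependence. They asked for bounds that need no tuning and that involve only the comparator's own path-length. \citet{CLW21} provided both. Given predictions $m_t[i]$ of the losses, they control tracking regret through the comparator's \emph{prediction error} $\sum_s\sum_{t\in I_s}(\ell_t[i_s]-m_t[i_s])^2$. Two questions remain. Which static bounds survive the passage to tracking? And is prediction error the best one can hope for?

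Our first result answers the first question. Let $q_t[i]\in[0,b^2]$ be any observable measure of how difficult expert $i$ is in round $t$. Suppose that any two experts $i,j$ can be combined, from any starting round, with static regret at most $b+b^{-1}\sum_t(q_t[i]+q_t[j])$. Then a single algorithm guarantees, for every comparator,
\begin{equation}\label{eq:main}
\TR=O\Bigg(\sum_{s=1}^S\sqrt{\Lambda\sum_{t\in I_s}q_t[i_s]}\;+\;bS\Lambda\Bigg)
\end{equation}
(Theorems \ref{thm:pair} and \ref{thm:free}). The hypothesis concerns two experts, no switches and one fixed tuning, and it charges both experts. The conclusion concerns $K$ experts and all segmentations, and it charges only the comparator. The two-expert algorithms are used as black boxes, and the hypothesis is necessary up to logarithmic factors.

Our second result answers the second question in the negative. For any unit vector $h\in\mathbb R^r$, the bound \eqref{eq:main} holds with $b=\sqrt r$ and
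\[
q_t[i]=\Big(\sum_{k=0}^{r-1}h_k\,\ell_{t-k}[i]\Big)^2
\]
(Theorem \ref{thm:filter}). The second-order bound is the case $r=1$, and the path-length bound is the case $h=(1,-1)/\sqrt2$. The error of a linear predictor corresponds to the normalization $h_0=1$. We need only $\|h\|_2=1$, which can be exponentially weaker in $r$. In spectral terms, prediction error is the \emph{geometric mean} of the spectrum of the losses, while regret is governed by its \emph{minimum}. Theorem \ref{thm:minimax} shows that this is the right quantity.

Both results rest on one device. The regret of Hedge is a weighted average of the squares $(\ell_t[i]-\ell_t[j])^2$. We show that a two-expert algorithm can be turned into a betting strategy that wins back these squares, up to a bounded debt. The learner places all these bets at once by shifting a little weight within each pair. One further shift offsets the changes in the weighted total debt.

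\section{Related Work}
\subsection{Static Regret}
Data-dependent static bounds include the first-order bound \citep{FS97}, the second-order bound \citep{CMS07}, the variance bound \citep{HK10}, and the path-length and prediction-error bounds of optimistic methods \citep{Chiang12,RS13,SL14}. \citet{CLW21} removed the oracle tuning from the bounds that depend on the comparator. Our weight update is theirs, a multi-scale entropic update \citep{BDHN17} with a correction term \citep{SL14}. The bets are what we add.

\citet{FRS15} characterize attainable bounds by martingale inequalities in the dimension of the problem. Our characterization removes the dimension and is constructive. Our certificates are pathwise inequalities for the quadratic variation, in the spirit of \citet{BS15} and \citet{FRS17}.

Three earlier results obtain small regret from structure that falls short of accurate prediction. \citet{Bhaskara23} get regret independent of $T$ when an oracle reveals, before each round, which of two experts will be better. Theorem \ref{thm:pair} replaces such an oracle by an arbitrary two-expert learner. \citet{DFG21} exploit a negative variance term for optimistic Hedge in games. The \emph{alternating regret} studied by \citet{Cevher23} amounts to losses $\ell_t=(v_t+v_{t-1})/2$ with arbitrary $v_t$, and Tao and Zheng (2026) proved that it is $O(\log K)$. We know their result through \citet{Ha26} and make no claim about how the proofs compare. It is one instance of Corollary \ref{cor:class}.

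\subsection{Tracking Regret}
Our sharing step is that of \citet{HW98}. First-order tracking bounds appear in \citet{CGLS12}, path-length bounds in \citet{WHL16} and \citet{LZ19}, and second-order bounds in \citet{LZ19}. The switching bound of \citet{CLW21} covers these up to logarithmic factors. The usual black-box conversions add a meta-regret of their own, for example $\sqrt{|I|}\log T$ on an interval $I$ \citep{DGS15}. Two-expert algorithms can also be stacked \citep{KP11}. Neither approach preserves a general data-dependent guarantee, because the losses of an intermediate algorithm need not be easy when those of the experts are.

\section{Algorithms}
We begin with a framework based on certificates. We then construct two kinds of certificate, and finally remove the tuning.

\subsection{Hedge with Side Bets}
Write $d_t[i,j]=\ell_t[i]-\ell_t[j]$.

\begin{defi}\label{def:cert}
A \emph{certificate of size} $\beta\ge1$ supplies an antisymmetric matrix of \emph{bets} $\theta_t\in[-\beta,\beta]^{K\times K}$ before round $t$, and a vector of \emph{charges} $c_t\in[0,\beta^2]^K$ after it, such that
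\[
e_t[i,j]:=d_t[i,j]^2-\theta_t[i,j]\,d_t[i,j]-c_t[i]-c_t[j]
\]
satisfies $\sum_{t\in I}e_t[i,j]\le\beta^2$ for all experts $i,j$ and all intervals $I$.
\end{defi}

The \emph{debt} matrix is defined entrywise by $G_1=0$ and $G_{t+1}=\max\{0,G_t+e_t\}$. It is symmetric. Each entry is a largest suffix sum of the $e_t[i,j]$, so it lies in $[0,\beta^2]$.

Algorithm \ref{alg:hsb}, Hedge with Side Bets (HSB), works on a finite set of \emph{copies}. Copy $a$ follows expert $i(a)$ and has its own learning rate $\eta_a$. Vectors and matrices indexed by experts are read as indexed by copies through $i(\cdot)$.

\begin{algorithm}[ht]
\caption{Hedge with Side Bets (HSB)}\label{alg:hsb}
\begin{algorithmic}[1]
\REQUIRE certificate of size $\beta$, rates $0<\eta_a\le\bar\eta:=1/(100\beta)$, positive prior $\pi$, $\alpha\in[0,1/2]$
\STATE $p=\pi$, $G=0$
\FOR{$t=1,\dots,T$}
\STATE $u_a=\eta_ap_a$,\quad $\nu=u/\sum_au_a$,\quad $g=2G\nu-(\nu^\top G\nu)\mathbf 1$
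\STATE $\delta_a=u_a\big(2(\theta_t\nu)_a+\eta_ag_a-\sum_{a'}\nu_{a'}\eta_{a'}g_{a'}\big)$
\STATE Play $w_t[i]=\sum_{a:\,i(a)=i}(p_a-\delta_a)$ and observe $\ell_t$, $c_t$
\STATE $p'_a=p_a\exp\big(-\eta_a(\ell_t[a]+3\eta_ac_t[a]-\lambda_t)\big)$, with $\lambda_t$ such that $\sum_ap'_a=1$
\STATE $p=(1-\alpha)p'+\alpha\pi$,\quad $G=\max\{0,G+e_t\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The play $w_t$ is a distribution. Indeed, $\sum_a\delta_a=0$ by antisymmetry, and $|g_a|\le2\beta^2$ gives $|\delta_a|\le\bar\eta(2\beta+4\bar\eta\beta^2)p_a<p_a$. Besides the certificate, a round costs $O(K^2)$ operations, work linear in the number of copies, and one scalar root search.

\begin{thm}\label{thm:hsb}
Run HSB with one copy of each expert, the uniform prior and a common rate $\eta\le1/(100\beta)$. With $\alpha=0$, the static regret against every expert $i$ is at most
\[
3\eta\sum_{t=1}^Tc_t[i]+\frac{\log K+2}{\eta}.
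\]
With $\alpha=S/(2T)$, every comparator with $S$ segments satisfies
\[
\TR\le3\eta\sum_{s=1}^S\sum_{t\in I_s}c_t[i_s]+\frac{S\,(\log(KT/S)+5)}{\eta}.
\]
\end{thm}

\begin{rmk}
Predictions $m_t\in[0,1]^K$ give a certificate of size $2$ that never runs a debt: take $\theta_t[i,j]=2(m_t[i]-m_t[j])$ and $c_t[i]=2(\ell_t[i]-m_t[i])^2$, so that $e_t\le0$. This recovers the prediction-error bounds. The new results below come from allowing debt.
\end{rmk}

\subsection{Proposed Algorithms}
Our first certificate is built from arbitrary two-expert algorithms.

\begin{defi}\label{def:pair}
Let $b\ge1$, and let costs $q_t[i]\in[0,b^2]$ be observed after round $t$. The \emph{pair condition} holds at scale $b$ if, for all $i<j$ and every starting round $s$, some online algorithm that mixes experts $i$ and $j$ has static regret on $[s,t]$, against the better of the two, at most
\[
b+\frac1b\sum_{\tau=s}^t\big(q_\tau[i]+q_\tau[j]\big)\qquad\text{for all }t\ge s.
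\]
\end{defi}

Algorithm \ref{alg:rpb}, Restarted Pair Betting (RPB), runs such an algorithm and restarts it whenever the debt of the pair is cleared. Its bet has two parts. One wins when the cumulative loss difference oscillates. The other follows the two-expert algorithm, and wins when that difference drifts.

\begin{algorithm}[ht]
\caption{Restarted Pair Betting (RPB) for a pair $i<j$}\label{alg:rpb}
\begin{algorithmic}[1]
\STATE $z=0$, $H=0$, start the two-expert algorithm
\FOR{$t=1,2,\dots$}
\STATE Let $\big(\frac{1-\sigma_t}2,\frac{1+\sigma_t}2\big)$ be its weights on $(i,j)$, and bet $\theta_t[i,j]=-\theta_t[j,i]=9b\sigma_t-2z$
\STATE With $d=d_t[i,j]$, set $z=z+d$ and $H=H+d^2-\theta_t[i,j]d-18(q_t[i]+q_t[j])$
\STATE If $H\le0$, set $z=0$, $H=0$ and start the two-expert algorithm afresh
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:pair}
Under the pair condition at scale $b$, RPB is a certificate of size $15b$ with charges $c_t=18q_t$. Hence, given $S$ and $Q$, HSB can be tuned so that
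\[
\TR=O\Big(\sqrt{SQ\log(KT/S)}+bS\log(KT/S)\Big)
\]
for every comparator with $S$ segments and $\sum_s\sum_{t\in I_s}q_t[i_s]\le Q$.
\end{thm}

\begin{rmk}\label{rmk:nec}
The pair condition is also necessary, for costs that depend only on an expert's own losses and side information. Suppose a $K$-expert algorithm, started at any round, has static regret at most $\sqrt{\sum_tq_t[i]}+b$ against each $i$ at all times. Run it on duplicates of two experts. Since $\sqrt Q+b\le2b+Q/(2b)$, the pair condition holds at scale $2b$.
\end{rmk}

Theorem \ref{thm:pair} also applies to notions of easiness that are not sums over rounds. Let $\C$ be any set of finite strings over $[0,1]$ that is closed under taking contiguous substrings. Let $R_K(\C)$ be the minimax static regret when all $K$ loss sequences lie in $\C$ and the adversary chooses when to stop.

\begin{cor}\label{cor:class}
Let $b=1+R_2(\C)<\infty$. Then
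\[
R_2(\C)\le R_K(\C)\le O(b\log K).
\]
Moreover, on arbitrary losses, one algorithm guarantees
\[
\TR=O\Big(b\sum_{s=1}^S\big(\sqrt{n_s\Lambda}+\Lambda\big)\Big)
\]
for every comparator whose losses on $I_s$ can be cut into $n_s$ strings from $\C$.
\end{cor}

\begin{rmk}
For every class, an adversary can force regret arbitrarily close to $S\cdot R_2(\C)$ with all $n_s=1$, by playing the two-expert game $S$ times. So when $R_2(\C)\ge1$, it is the price of a switch up to the factor $O(\Lambda)$. The factor $\log K$ in the first claim cannot be lowered. For nondecreasing binary strings $R_2\le1/2$, while repeatedly moving the heavier half of the loss-free experts to loss $1$ forces $R_K\ge\frac12\lfloor\log_2K\rfloor$.
\end{rmk}

\begin{rmk}\label{rmk:freq}
One missing frequency is enough for constant regret. Write $\imath=\sqrt{-1}$, fix $\omega$ and $B\ge1$, and let $\C$ contain the strings $x$ with $|\sum_{t\in I}e^{\imath\omega t}x_t|\le B$ on every interval $I$. For two such experts put $z_t=\sum_{\tau\le t}e^{\imath\omega\tau}d_\tau$ and $\theta_t=-2\,\mathrm{Re}(\bar z_{t-1}e^{\imath\omega t})$. Then $d_t^2-\theta_td_t=|z_t|^2-|z_{t-1}|^2$, so this is a certificate of size $4B$ with no charges. Theorem \ref{thm:hsb} gives $R_2(\C)=O(B)$. By the corollary, $\TR=O(BS\Lambda)$ whenever the comparator's segments lie in $\C$, whatever the other experts do. Alternating regret is the case $\omega=\pi$, $B=1$.
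\end{rmk}

Our second certificate is built from a filter. Fix a length $r$ and a center $\kappa\in[0,1]$, set $\ell_t[i]=\kappa$ for $t\le0$, and define the lag vector
\[
x_t[i]=\big(\ell_t[i]-\kappa,\ \dots,\ \ell_{t-r+1}[i]-\kappa\big)\in\mathbb R^r .
\]
A \emph{filter} is a unit vector $h=(h_0,\dots,h_{r-1})$, extended by zeros. For a pair with differences $d_t=d_t[i,j]$, we bet
\begin{equation}\label{eq:bet}
\theta_t[i,j]=-5\sum_{k=0}^{r-1}h_k\,\mathrm{Im}\,\Pi_{t+k,\,t-1},
\qquad
\Pi_{\tau,t}=\prod_{s\le t}\big(1+\imath h_{\tau-s}d_s\big).
\end{equation}
The products $\Pi$ are those used by \citet{McL74} for the martingale central limit theorem. They take $O(r)$ time per pair and round.

\begin{thm}\label{thm:filter}
For every filter $h$, the bets \eqref{eq:bet} form a certificate of size $9\sqrt r$ with charges $c_t[i]=20\min\{\langle h,x_t[i]\rangle^2,1\}$. Hence, given $S$ and $N$, HSB can be tuned so that
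\[
\TR=O\Big(\sqrt{SN\log(KT/S)}+\sqrt r\,S\log(KT/S)\Big)
\]
for every comparator with $S$ segments and $\sum_s\sum_{t\in I_s}\langle h,x_t[i_s]\rangle^2\le N$.
\end{thm}

\begin{rmk}
Let $P^{(k)}$ be the sum of the squared $k$-th differences of the comparator's losses. Optimism with polynomial extrapolation gives a bound in terms of $P^{(k)}$, while Theorem \ref{thm:filter} gives one in terms of $P^{(k)}/\binom{2k}{k}$. A better predictor cannot close the gap in general. For $\ell_t[i]=\frac12+\frac14(\epsilon_{t,i}+\epsilon_{t-1,i})$ with independent random signs, every prediction made before round $t$ has expected squared error at least $1/16$. Yet $\kappa=\frac12$ and $h_k=(-1)^k/\sqrt r$ give $N=O(T/r+1)$, and the static regret is $O(\log K)$ by Remark \ref{rmk:freq}.
\end{rmk}

Filters extract everything that a bound on second moments can offer. Take $\kappa=\frac12$ and a positive definite $r\times r$ matrix $\Gamma$. Let $\mathcal V(\Gamma)$ be the minimax tracking regret against comparators with $S$ segments that satisfy
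\[
\sum_{s=1}^S\sum_{t\in I_s}x_t[i_s]\,x_t[i_s]^\top\preceq T\,\Gamma .
\]

\begin{thm}\label{thm:minimax}
There are universal constants $c_0,C_0>0$ such that, if $\gamma:=\lambda_{\min}(\Gamma)\le\frac12$ and $T\ge C_0Sr^2\Lambda$, then
\[
c_0\sqrt{ST\gamma\log K}\ \le\ \mathcal V(\Gamma)\ \le\ C_0\Big(\sqrt{ST\gamma\log(KT/S)}+\sqrt r\,S\log(KT/S)\Big).
\]
For $S=1$ the upper bound holds with $\log K$ in place of $\log(KT/S)$.
\end{thm}

\begin{rmk}
Under this constraint the best linear predictor guarantees mean squared error $1/(\Gamma^{-1})_{11}$. Let $\Gamma$ be the Toeplitz matrix of a continuous positive spectral density $f$. As $r\to\infty$, this error tends to $\exp(\frac1{2\pi}\int_{-\pi}^{\pi}\log f)$, whereas $\gamma$ tends to $\min f$ \citep{GS58}. If $f$ is about $\sigma^2$ on a tenth of the frequencies and of constant order elsewhere, optimism gives the leading term $\sigma^{1/10}\sqrt{ST}$, and the true one is $\sigma\sqrt{ST}$, up to logarithms.
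\end{rmk}

\subsection{Parameter Tuning}
We now remove the dependence of the parameters on $S$, $T$ and the total charge. For a horizon $T$, use the copies $(i,k)$ with $i\in[K]$ and $0\le k\le\lceil\frac12\log_2T\rceil$, and set
\[
\eta_{(i,k)}=2^{-k}\bar\eta,\qquad\pi_{(i,k)}\propto4^{-k},\qquad\alpha=1/T .
\]
The algorithm HSB+ runs this configuration afresh on the rounds $(T_{m-1},T_m]$ with horizon $T_m=K^{2^m}$, for $m=0,1,\dots$, where $T_{-1}=0$.

\begin{thm}\label{thm:free}
Given a certificate of size $\beta$, HSB+ satisfies, for every $T$ and every comparator,
\[
\TR=O\Bigg(\sum_{s=1}^S\sqrt{\Lambda\sum_{t\in I_s}c_t[i_s]}\;+\;\beta S\Lambda\Bigg).
\]
\end{thm}

With the certificates of Theorems \ref{thm:pair} and \ref{thm:filter}, this proves \eqref{eq:main} and its version for filters.

\begin{rmk}\label{rmk:helly}
Finitely many bounds at a common scale can be attained together as soon as every two of them can. Suppose $M$ cost measures are given, and the pair condition holds however a measure is assigned to each of the two experts. Treat the $KM$ combinations as experts. Then \eqref{eq:main} holds with the best measure on each segment and with $\log(KMT)$ in place of $\Lambda$.
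\end{rmk}

\section{Extension to Unknown Filters}
One would like each expert to be judged by its own best filter. This is impossible, and as Remark \ref{rmk:helly} leads one to expect, two experts and two filters already show it. The example also shows that there is no single best data-dependent bound.

\begin{prop}\label{prop:no}
Let $K=2$, $\kappa=\frac12$, $h^{(1)}_k=(-1)^k/\sqrt r$ and $h^{(2)}_k=1/\sqrt r$. For every algorithm there are losses with $\sum_t\langle h^{(i)},x_t[i]\rangle^2\le T/(4r)$ for both $i=1,2$, on which its static regret against the better expert is at least $\sqrt T/7$.
\end{prop}

For $r=\lceil\sqrt T\rceil$, attaining the bound of Theorem \ref{thm:filter} for both filters would give regret $O(T^{1/4}\log T)$ on these losses.

When one filter suits all experts, as in the $\ell_\infty$ path-length bound, it can be learned. For each pair we keep coefficients $a_{t,k}\in[-4,4]$ for $1\le k<r$, initially zero, and set
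\begin{equation}\label{eq:learn}
\theta_t=\sum_{k=1}^{r-1}a_{t,k}\,d_{t-k},\qquad
a_{t+1,k}=\mathrm{clip}_{[-4,4]}\Big(a_{t,k}+\frac2r\,d_td_{t-k}\Big).
\end{equation}
All experts receive the same charge, namely the smallest one that keeps every debt at most $20r^2$.

\begin{thm}\label{thm:learn}
These bets and charges form a certificate of size $5r$. With it, HSB+ satisfies, for every comparator,
\[
\TR=O\Big(\sum_{s=1}^S\sqrt{\Lambda N_s}+rS\Lambda\Big),
\qquad
N_s=\min_{\|h\|_2=1}\ \sum_{t\in I_s}\max_{i\in[K]}\langle h,x_t[i]\rangle^2 .
\]
\end{thm}

\begin{rmk}
The filter may differ from one segment to the next, and the algorithm is given neither the filters nor the segments.
\end{rmk}

\section{Conclusion and Future Work}
Up to logarithmic factors, a data-dependent bound is attainable for tracking $K$ experts exactly when it is attainable for two experts without switches. The same framework shows that regret is governed by the noise floor of the comparator's losses, which can be far below their prediction error.

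Several things are left open. The scale $b$ of the pair condition must be fixed in advance, although the total cost need not be. The general reduction takes time quadratic in $K$, and we do not know whether sampling pairs can make it linear. Finally, all our results concern full information on the simplex. We have not addressed bandit feedback or the matrix setting of \citet{LZ19}.

\appendix

\section{Proof of Theorem \ref{thm:hsb}}
We analyze HSB for an arbitrary set of copies. Define
\[
F(p)=\sum_a\frac{p_a}{\eta_a},\qquad\Phi(u,G)=\frac{u^\top Gu}{\sum_au_a}.
\]
The gradient of $\Phi$ in $u$ is the vector $g$ of Line 3. If $G$ has entries in $[0,\beta^2]$, the entries of this gradient lie in $[-\beta^2,2\beta^2]$. Let $p_t,u_t,p'_t$ be the values in round $t$, and let $u'_t[a]=\eta_ap'_t[a]$.

\begin{lma}\label{lm:step}
In every round,
\[
\langle w_t,\ell_t\rangle\le\lambda_t+F(p_t)-F(p'_t)+\Phi(u'_t,G_{t+1})-\Phi(u_t,G_t).
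\]
\end{lma}

The sharing step gives $F(p_{t+1})\le F(p'_t)+\alpha F(\pi)$ and $\|u_{t+1}-u'_t\|_1\le2\alpha\bar\eta$. By the gradient bound,
\[
\Phi(u'_t,G_{t+1})\le\Phi(u_{t+1},G_{t+1})+4\alpha\bar\eta\beta^2 .
\]
Also $0\le\Phi(u_t,G_t)\le\bar\eta\beta^2=\beta/100$ and $F(\pi)\ge100\beta$. Summing Lemma \ref{lm:step} over the rounds therefore gives
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\langle w_t,\ell_t\rangle\le\sum_{t=1}^T\lambda_t+2(1+\alpha T)F(\pi).
\end{equation}

Now fix a copy $a$ and an interval $I$ that begins at round $t_0$. We have
\[
p_{t+1}[a]\ge(1-\alpha)\,p_t[a]\exp\big(\eta_a(\lambda_t-\ell_t[a]-3\eta_ac_t[a])\big).
\]
Multiply these inequalities over $I$, and use $1-\alpha\ge e^{-2\alpha}$ and the fact that weights are at most $1$:
\begin{equation}\label{eq:seg}
\sum_{t\in I}\big(\lambda_t-\ell_t[a]\big)\le3\eta_a\sum_{t\in I}c_t[a]+\frac{\log(1/p_{t_0}[a])+2\alpha|I|}{\eta_a}.
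\end{equation}
Here $p_1[a]=\pi_a$, and $p_{t_0}[a]\ge\alpha\pi_a$ for every $t_0$.

With a common rate, $F(\pi)=1/\eta$. For $\alpha=0$, adding \eqref{eq:sum} and \eqref{eq:seg} proves the first claim. For $\alpha=S/(2T)$, apply \eqref{eq:seg} to each segment. The coefficient of $1/\eta$ is then at most $2+2S+S\log(2KT/S)\le S(\log(KT/S)+5)$. \qed

\section{Proof of Theorem \ref{thm:pair}}
Fix a pair and consider the state after Line 4. All sums below run over the rounds since the last restart, so $z=\sum d_\tau$. Put $Q=\sum(q_\tau[i]+q_\tau[j])$. The identity $d^2+2zd=(z+d)^2-z^2$ gives
\[
H=z^2-9b\sum\sigma_\tau d_\tau-18Q .
\]
In round $\tau$ the two-expert algorithm loses $\frac12(\ell_\tau[i]+\ell_\tau[j])-\frac12\sigma_\tau d_\tau$. Its regret is therefore $\frac12(|z|-\sum\sigma_\tau d_\tau)$, and this is at most $b+Q/b$. Substituting,
\[
H\le z^2-9b|z|+18b^2=(|z|-3b)(|z|-6b).
\]

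We claim that $|z|<3b$ at the start of every round. If this holds in some round, then $|z|<3b+1\le4b$ after Line 4. Should $|z|\ge3b$ at that point, the display gives $H\le0$ and $z$ is reset to $0$. The claim follows by induction.

Consequently $|\theta_t|\le15b$ and $H\le18b^2$ throughout. After Line 5, $H$ equals the debt $G_{t+1}[i,j]$ for the charges $18q$, and this dominates the sum of $e_\tau[i,j]$ over every interval ending at $t$. So Definition \ref{def:cert} holds with $\beta=15b$. The regret bound follows from Theorem \ref{thm:hsb} with $\eta=\min\{\bar\eta,\sqrt{S\log(KT/S)/Q}\}$, where $Q$ is now the bound in the statement. \qed

\section{Proof of Corollary \ref{cor:class}}
Duplicating experts gives $R_2(\C)\le R_K(\C)$. For the upper bounds, parse the losses of each expert greedily. Extend the current string as long as it stays in $\C$. Call the round in which it leaves $\C$ a \emph{break}, and begin a new string in the next round.

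Take a two-expert algorithm with regret at most $b$ on $\C$. Run it on experts $i,j$ from round $s$, restarting it after each break of either expert. Within a run, and apart from a final break round, both loss sequences are substrings of strings in $\C$, so they lie in $\C$. Regret is subadditive over runs. If $[s,t]$ contains $n$ breaks, the regret on $[s,t]$ is thus at most $b+(b+1)n\le2b+2bn$. This is the pair condition at scale $2b$, with $q_t[i]=4b^2$ at the breaks of expert $i$ and $q_t[i]=0$ otherwise.

An expert whose whole sequence lies in $\C$ has no breaks. Theorems \ref{thm:pair} and \ref{thm:hsb}, with $\alpha=0$ and $\eta=\bar\eta$, then bound the regret against it by $O(b\log K)$ at all times.

Next, a stretch of an expert's losses that lies in $\C$ contains at most one break. Otherwise the string that starts just after one break and ends at the next would be a substring of the stretch, and so would lie in $\C$, contrary to the definition of a break. Hence $\sum_{t\in I_s}q_t[i_s]\le4b^2n_s$, and Theorems \ref{thm:pair} and \ref{thm:free} give the tracking bound. \qed

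\section{Proof of Theorem \ref{thm:filter}}
We use the following scalar inequality.

\begin{lma}\label{lm:prod}
Let $y_1,\dots,y_n$ be real with $v=\sum_ky_k^2\le1$. Put $\Pi=\prod_k(1+\imath y_k)$ and $D=v-5(\mathrm{Re}\,\Pi-1)$. Then
\[
|\Pi|\le\sqrt e,\qquad-4\le D\le15,\qquad D\le10\Big(\sum_ky_k\Big)^2 .
\]
\end{lma}

Fix a pair. Since $|d_s|\le1$ and $\|h\|_2=1$, the lemma applies to every product $\Pi_{\tau,t}$. So $|\theta_t|\le5\sqrt e\,\|h\|_1\le9\sqrt r$. Exchanging the two experts conjugates each $\Pi_{\tau,t}$, so the bets are antisymmetric. Define
\[
D_{\tau,t}=\sum_{s\le t}h_{\tau-s}^2d_s^2-5\big(\mathrm{Re}\,\Pi_{\tau,t}-1\big).
\]
This is zero for $t\le\tau-r$ and equals $D_{\tau,\tau}$ for $t\ge\tau$. From $\mathrm{Re}\,\Pi_{\tau,t}-\mathrm{Re}\,\Pi_{\tau,t-1}=-h_{\tau-t}d_t\,\mathrm{Im}\,\Pi_{\tau,t-1}$ and $\|h\|_2=1$ we get
\[
d_t^2-\theta_td_t=\sum_{\tau=t}^{t+r-1}\big(D_{\tau,t}-D_{\tau,t-1}\big).
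\]
Summing over an interval $I=[t_0,t_1]$,
\[
\sum_{t\in I}\big(d_t^2-\theta_td_t\big)=\sum_{\tau=t_0}^{t_1+r-1}\big(D_{\tau,t_1}-D_{\tau,t_0-1}\big)\le\sum_{\tau\in I}D_{\tau,\tau}+15r+4r .
\]
The inequality holds because fewer than $r$ indices $\tau$ exceed $t_1$, and fewer than $r$ of the terms $D_{\tau,t_0-1}$ are nonzero.

Finally, $\sum_sh_{\tau-s}d_s=\langle h,x_\tau[i]\rangle-\langle h,x_\tau[j]\rangle$, so Lemma \ref{lm:prod} gives
\[
D_{\tau,\tau}\le\min\big\{15,\ 20\langle h,x_\tau[i]\rangle^2+20\langle h,x_\tau[j]\rangle^2\big\}\le c_\tau[i]+c_\tau[j].
\]
Thus $\sum_{t\in I}e_t[i,j]\le19r\le\beta^2$ for $\beta=9\sqrt r$, and the charges are at most $20\le\beta^2$. The regret bound follows from Theorem \ref{thm:hsb}. \qed

\section{Proof of Theorem \ref{thm:minimax}}
For the upper bound, let $h$ be a unit eigenvector of $\Gamma$ with eigenvalue $\gamma$. Every admissible comparator satisfies the hypothesis of Theorem \ref{thm:filter} with $N=T\gamma$. For $S=1$, use the same certificate in Theorem \ref{thm:hsb} with $\alpha=0$.

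For the lower bound, let $\ell_t[i]=\frac12+\sigma\epsilon_{t,i}$, with $\sigma=\sqrt{\gamma/2}\le\frac12$ and independent uniform signs. Split $[T]$ into $S$ blocks of lengths $n_s\ge n=\lfloor T/S\rfloor$, and compare with the best expert of each block. Every algorithm has expected loss $T/2$. For $n_s\ge\log K$, the expected maximum of $K$ independent sums of $n_s$ signs is at least $c\sqrt{n_s\log K}$ for a universal $c>0$ \citep[Chapter 4]{LT91}. So the expected regret is at least $c\sigma S\sqrt{n\log K}$.

It remains to check admissibility. Fix a block and an expert, and consider the matrix $\sigma^{-2}\sum_{t\in I_s}x_t[i]x_t[i]^\top$. Its diagonal entries are at most $n_s$. Each off-diagonal entry is a sum of at most $n_s$ martingale differences bounded by $1$. By Azuma's inequality, it exceeds $n_s/r$ in absolute value with probability at most $2\exp(-n/(2r^2))$.

By a union bound, no such deviation occurs for any block, expert or entry, except with probability $2SKr^2\exp(-n/(2r^2))$. In that case Gershgorin's theorem gives
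\[
\sum_{t\in I_s}x_t[i]x_t[i]^\top\preceq2n_s\sigma^2I\preceq n_s\Gamma
\]
for all $s$ and $i$, so the comparator is admissible. The regret never exceeds $2\sigma T$. For $C_0$ large enough, the exceptional event thus contributes at most half of $c\sigma S\sqrt{n\log K}$ to the expectation, and the lower bound follows. \qed

\section{Proof of Theorem \ref{thm:free}}
First consider the configuration for a known horizon $T$, run for at most $T$ rounds. It has $\pi_a\ge1/(6KT)$ and $F(\pi)\le2/\bar\eta=200\beta$. Since $KT\ge4$, we have $\log(1/(\alpha\pi_a))+2\le5\Lambda$. Write $C_s=\sum_{t\in I_s}c_t[i_s]$. By \eqref{eq:sum} and \eqref{eq:seg},
\[
\TR\le800\beta+\sum_{s=1}^S\min_k\Big(3\cdot2^{-k}\bar\eta\,C_s+\frac{5\Lambda}{2^{-k}\bar\eta}\Big).
\]
Let $\eta^*=\min\{\bar\eta,\sqrt{\Lambda/C_s}\}$. As $C_s\le\beta^2T$, we have $\eta^*\ge\bar\eta/\sqrt T$, so the grid contains a rate in $[\eta^*/2,\eta^*]$. Therefore
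\[
\TR\le\sum_{s=1}^S\big(13\sqrt{\Lambda C_s}+1800\beta\Lambda\big).
\]

For HSB+, note that a certificate remains one when restricted to an epoch, so this bound applies in each epoch with $\Lambda_m=\log(KT_m)=(2^m+1)\log K$. The epochs begun by round $T$ satisfy $\sum_m\Lambda_m=O(\Lambda)$. Split each segment among the epochs, and let $C_{s,m}$ be the charge of its part in epoch $m$. By Cauchy--Schwarz, $\sum_m\sqrt{\Lambda_mC_{s,m}}=O(\sqrt{\Lambda C_s})$, and the additive terms sum to $O(\beta\Lambda)$ per segment. \qed

\section{Proof of Proposition \ref{prop:no}}
Let $\epsilon_1,\dots,\epsilon_T$ be independent uniform signs, let $\epsilon_t=0$ for $t\le0$, and put
\[
\ell_t[1]=\tfrac12+\tfrac14(\epsilon_{t-1}+\epsilon_t),\qquad\ell_t[2]=\tfrac12+\tfrac14(\epsilon_{t-1}-\epsilon_t).
\]
Both filtered sums telescope, so $|\langle h^{(i)},x_t[i]\rangle|\le1/(2\sqrt r)$ for every outcome. The difference of the two losses is $\epsilon_t/2$, which is independent of the past. Hence every algorithm has expected regret $\frac14\mathbb E|\sum_t\epsilon_t|$. By Khintchine's inequality this is at least $\frac14\sqrt{T/3}\ge\sqrt T/7$. \qed

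\section{Proof of Theorem \ref{thm:learn}}
The bets \eqref{eq:learn} are antisymmetric and bounded by $4r$. Write $f_t=d_t^2-\theta_td_t$ and $B=20r^2$. Let $G_t$ be the debt matrix counted from round $1$. The common charge is
\[
c_t=\tfrac12\max_{i,j}\big(G_t[i,j]+f_t[i,j]-B\big)_+ .
\]
By induction all debts are at most $B$, and $c_t\le\frac12(1+4r)$. So we have a certificate of size $5r$, and it remains to bound its charges.

Fix a pair, a filter $h$ and an interval $I$. Put
\[
y_t=\sum_kh_kd_{t-k},\qquad\rho_k=\sum_lh_lh_{l+k}\in[-1,1],\qquad\phi_t=8\max_i\langle h,x_t[i]\rangle^2\ge2y_t^2 .
\]
For $0\le k\le k'<r$, the sum $\sum_{t\in I}d_{t-k}d_{t-k'}$ differs from $\sum_{t\in I}d_td_{t-(k'-k)}$ by at most $2r$. Expanding $y_t^2$ and using $\|h\|_1^2\le r$ gives
\[
2\sum_{t\in I}d_t^2\le\sum_{t\in I}\phi_t+4r^2+\sum_{k=1}^{r-1}(-4\rho_k)\sum_{t\in I}d_td_{t-k}.
\]
The update in \eqref{eq:learn} is projected gradient ascent with step $2/r$ on an interval of length $8$. Its standard regret bound gives, for each $k$,
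\[
\sum_{t\in I}(-4\rho_k-a_{t,k})\,d_td_{t-k}\le16r+\frac1r\sum_{t\in I}d_t^2 .
\]
Combining the last two displays,
\begin{equation}\label{eq:f}
\sum_{t\in I}f_t\le B+\sum_{t\in I}\phi_t .
\end{equation}

Fix $t_0$. We prove by induction on $t$ that
\[
2\sum_{\tau=t_0}^tc_\tau\le B+\sum_{\tau=t_0}^t\phi_\tau .
\]
The empty sum and the case $c_t=0$ are immediate. If $c_t>0$, some pair has $G_{t+1}=B$. Let $t'$ be the last index in $(t_0,t]$ at which this pair has $G_{t'}=0$, or $t'=t_0$ if there is none. Its debt is not truncated in rounds $t',\dots,t$, so $B=G_{t'}+\sum_{\tau=t'}^t(f_\tau-2c_\tau)$. By \eqref{eq:f},
\[
2\sum_{\tau=t'}^tc_\tau\le G_{t'}+\sum_{\tau=t'}^t\phi_\tau .
\]
If $t'=t_0$, use $G_{t'}\le B$. Otherwise $G_{t'}=0$, and we add the induction hypothesis for $t'-1$.

Choosing the best filter on $I_s$ now gives $\sum_{t\in I_s}c_t\le10r^2+4N_s$, and Theorem \ref{thm:free} completes the proof. \qed

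\section{Proofs of Lemmas}
\subsection{Proof of Lemma \ref{lm:step}}
We drop the index $t$ and write $G'=G_{t+1}$ and $\varepsilon=\bar\eta\beta=1/100$. Let $Z=\sum_au_a$, $Z'=\sum_au'_a$ and $\nu'=u'/Z'$. Put $\xi_a=\ell_a+3\eta_ac_a-\lambda$ and $\mu=\sum_a\nu_a\ell_a$, and define
\[
W=\sum_au_a(\ell_a-\mu)^2,\qquad C=\sum_au_ac_a,\qquad V=\sum_au_a\xi_a^2 .
\]
The normalizer $\lambda$ lies between the smallest and the largest of the numbers $\ell_a+3\eta_ac_a\in[0,1+3\varepsilon\beta]$. Hence $|\xi_a|\le2\beta$ and $|\eta_a\xi_a|\le2\varepsilon$. In particular $|\log(Z'/Z)|\le2\varepsilon$ and $Z/Z'\le1.03$. We will use $0\le e^{-y}-1+y\le y^2$ for $|y|\le1$.

\medskip\noindent(i) \emph{The weight update.} From $p'_a=p_ae^{-\eta_a\xi_a}$ we get $p_a\xi_a\le(p_a-p'_a)/\eta_a+u_a\xi_a^2$. Summing over $a$,
\begin{equation}\label{eq:s1}
\langle p,\ell\rangle\le\lambda+F(p)-F(p')+V-3C .
\end{equation}
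Let $\bar\xi=\sum_a\nu_a\xi_a$. Since $\sum_ap'_a=\sum_ap_a$,
\begin{equation}\label{eq:mean}
Z\bar\xi=\sum_ap_a\big(e^{-\eta_a\xi_a}-1+\eta_a\xi_a\big)\in[0,\bar\eta V].
\end{equation}
As $V\le4\beta^2Z$, it follows that $Z\bar\xi^2\le4\varepsilon^2V$. Moreover,
\[
V-Z\bar\xi^2=Z\,\mathrm{Var}_\nu(\ell+3\eta c)\le\tfrac54W+5\sum_au_a(3\eta_ac_a)^2\le\tfrac54W+45\varepsilon^2C .
\]
Therefore
\begin{equation}\label{eq:V}
V\le1.3\,W+0.01\,C .
\end{equation}
By Cauchy--Schwarz we also have
\begin{equation}\label{eq:move}
\|u'-u\|_1\le1.02\,\bar\eta\sum_au_a|\xi_a|\le1.02\,\bar\eta\sqrt{ZV}.
\end{equation}

\medskip\noindent(ii) \emph{Reweighting the old debt.} A direct expansion gives
\[
\Phi(u',G)-\Phi(u,G)=\langle g,u'-u\rangle+Z'(\nu'-\nu)^\top G(\nu'-\nu).
\]
Since $\|\nu'-\nu\|_1\le2\|u'-u\|_1/Z'$, the bound \eqref{eq:move} shows that the last term is at most $5\varepsilon^2V$ in absolute value. Since $|g_a|\le2\beta^2$, the term $\langle g,u'-u\rangle$ is within $2\varepsilon^2V$ of $-\sum_ag_a\eta_au_a\xi_a$. Next,
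\[
\xi_a-(\ell_a-\mu)=3\eta_ac_a-3\sum_{a'}\nu_{a'}\eta_{a'}c_{a'}+\bar\xi ,
\]
so \eqref{eq:mean} gives $\sum_au_a|\xi_a-(\ell_a-\mu)|\le6\bar\eta C+\bar\eta V$. Replacing $\xi_a$ by $\ell_a-\mu$ thus costs at most $12\varepsilon^2C+2\varepsilon^2V$. Altogether,
\begin{equation}\label{eq:s2}
\Phi(u',G)-\Phi(u,G)\ge-\sum_ag_a\eta_au_a(\ell_a-\mu)-9\varepsilon^2V-12\varepsilon^2C .
\end{equation}

\medskip\noindent(iii) \emph{The new debt.} Write $E=e_t$. We have $G'\ge G+E$ entrywise, so $\Phi(u',G')-\Phi(u',G)\ge\Phi(u',E)$. Let $M_{aa'}=u_au_{a'}/Z$. With sums over ordered pairs of copies,
\[
\sum M_{aa'}d_{aa'}^2=2W,\qquad\sum M_{aa'}(c_a+c_{a'})=2C .
\]
Together with the antisymmetry of $\theta$, this gives
\[
\Phi(u,E)=2W-2C-2\sum_au_a(\theta\nu)_a\ell_a .
\]

Passing from $u$ to $u'$ multiplies $M_{aa'}$ by $\exp(-y_{aa'})$, where $y_{aa'}=\eta_a\xi_a+\eta_{a'}\xi_{a'}+\log(Z'/Z)$. We have $|y_{aa'}|\le6\varepsilon$, so $|\exp(-y_{aa'})-1|\le1.04|y_{aa'}|$. By \eqref{eq:move},
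\[
|\log(Z'/Z)|\le\frac{|Z'-Z|}{\min\{Z,Z'\}}\le1.06\,\bar\eta\sqrt{V/Z}.
\]
Minkowski's inequality then gives $(\sum M_{aa'}y_{aa'}^2)^{1/2}\le3.06\,\bar\eta\sqrt V$. Since $|E_{aa'}|\le2\beta|d_{aa'}|+c_a+c_{a'}$, Cauchy--Schwarz yields
\[
|\Phi(u',E)-\Phi(u,E)|\le1.04\big(6.12\,\varepsilon\sqrt{2VW}+12\varepsilon C\big)\le0.05(V+W)+0.13\,C .
\]
Hence
\begin{equation}\label{eq:s3}
\Phi(u',G')-\Phi(u',G)\ge-2\sum_au_a(\theta\nu)_a\ell_a+1.95\,W-0.05\,V-2.13\,C .
\end{equation}

\medskip\noindent(iv) \emph{Combining.} Line 4 of Algorithm \ref{alg:hsb} is chosen so that
\[
\langle\delta,\ell\rangle=2\sum_au_a(\theta\nu)_a\ell_a+\sum_ag_a\eta_au_a(\ell_a-\mu).
\]
Adding \eqref{eq:s2} and \eqref{eq:s3} therefore gives
\[
-\langle\delta,\ell\rangle\le\Phi(u',G')-\Phi(u,G)-1.95\,W+0.06\,V+2.2\,C .
\]
Add this to \eqref{eq:s1}. The left side becomes $\langle p-\delta,\ell\rangle=\langle w_t,\ell_t\rangle$. The right side is the claimed bound plus $1.06\,V-1.95\,W-0.8\,C$, and this extra term is nonpositive by \eqref{eq:V}. \qed

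\subsection{Proof of Lemma \ref{lm:prod}}
We have $1+v\le|\Pi|^2=\prod_k(1+y_k^2)\le e^v\le e$. This gives the bound on $|\Pi|$, and also $-4\le-5(\sqrt e-1)\le D\le1+5(\sqrt e+1)\le15$.

Let $z=\sum_ky_k$. An argument of $\Pi$ is $\varphi=\sum_k\arctan y_k$. Since $|\arctan y-y|\le|y|^3/3$ and $|y_k|\le1$, we have $|\varphi|\le|z|+v/3$, and so $\varphi^2/2\le z^2+v/9$. Using $\sqrt{1+v}\ge1+(\sqrt2-1)v$ on $[0,1]$,
\[
\mathrm{Re}\,\Pi\ge|\Pi|\Big(1-\frac{\varphi^2}2\Big)\ge1+(\sqrt2-1)v-\sqrt e\Big(z^2+\frac v9\Big)\ge1+\frac v5-2z^2 .
\]
Rearranging gives $D\le10z^2$. \qed

\end{document}
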